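\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\ee}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}

\title{Safe Extremum Seeking under Measurement Noise:\\
The Order of the Largest Assignable Attractivity Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assignably safe extremum seeking requires an unknown, measured barrier
function $h$ to satisfy $h(\theta(t))\ge h(\theta_0)\ee^{-ct}-\eps$ with a
rate $c$ chosen by the user. Earlier designs suggest a tradeoff between this
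rate and the size of the region of initial conditions. We prove that white
measurement noise imposes such a tradeoff on every causal algorithm, and we
determine its order. We consider static barriers of $n$ parameters with known
bounds: slope at least $\gamma$ below a level $b>0$, Lipschitz constant
$\kappa\gamma$, and curvature at most $M\le\infty$. The barrier is concave,
or else $M\eps\le\gamma^2$. With noise intensity $\sigma$ and failure
probability $\ee^{-\ell}\le1/4$, the largest rate assignable over all initial
conditions with $h(\theta_0)\ge-R$ is
\[
 \frac{\beps^{\,3}}{\sigma^2R\,\big(\ell\min\{n,\ell\}
 +n^2\min\{1,M\beps/\gamma^2\}^2\big)},
\]
up to factors depending only on $\kappa$. This holds when $b\ge\beps$ and
both $\kappa$ and $R/\beps$ exceed absolute constants. Here $\beps=\eps$,
unless the value and gradient of $h$ at $\theta_0$ are given, in which case
$\beps=\eps+\gamma^2/M$ and we require $n\ge2$. In the local regime
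$R\le\beps/2$, every rate is assignable. The optimal order is attained by
dithering in random subspaces, with an input that is allowed to jump. We also
show that the formula fails in high dimension if concavity and the curvature
restriction are both dropped.
\end{abstract}

\section{Introduction}

We determine, up to constant factors, how fast a safe extremum seeking (ES)
algorithm can be required to approach an unknown safe set when its
measurement of safety is noisy.

Safe ES adjusts a parameter $\theta(t)\in\R^n$ in order to solve
\begin{equation}\label{eq:problem}
 \min_\theta J(\theta)\quad\text{s.t.}\quad h(\theta)\ge0 ,
\end{equation}
where the objective $J$ and the control barrier function (CBF) $h$ are known
only through measurements at the applied input. Williams, Krstic and
Scheinker \cite{wks-local} asked for a guarantee on the whole transient,
from safe and unsafe initial conditions $\theta_0$ alike:
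\begin{equation}\label{eq:envelope}
 h(\theta(t))\ge h(\theta_0)\,\ee^{-ct}-\eps\qquad\text{for all }t\ge0 .
\end{equation}
We call $c$ the attractivity rate and $\eps$ the tolerance. Their Assignably
Safe ES (ASfES) algorithm achieves \eqref{eq:envelope} locally for any $c$.
Their semiglobal design \cite{wks-semi} covers any bounded set of initial
conditions, but it does so by slowing down. From these two designs they
infer a tradeoff between semiglobality and assignability.

Two designs cannot show whether the tradeoff belongs to the problem or to the
method of analysis. A noise-free static model cannot quantify it either,
because any algorithm for such a model can be run on a faster clock. Noise
removes this freedom. The direction of recovery has to be learned by
dithering, a small tolerance allows only a small dither, and the right-hand
side of \eqref{eq:envelope} rises while the algorithm is learning. We find
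which combinations of rate, region, tolerance, confidence and dimension can
be achieved.

\subsection{Literature (safe ES, safe learning, lower bounds)}

The designs in \cite{wks-local,wks-semi} join classical ES \cite{kw} with the
CBF safety filter \cite{ames}. They were extended to several constraints in
\cite{wcs}, and logarithmic barriers are used in \cite{wma} to keep
trajectories strictly safe. These works give sufficient conditions for
particular schemes. They do not bound what other schemes could do.

Noisy constraint measurements are standard in safe learning
\cite{sui,lbsgd,ul}. Those methods are handed a safe starting point, so the
rate of attraction to the safe set does not arise. Aggarwal \cite{aggarwal}
proves lower bounds on cumulative violation for online learning with noisy
constraint values and gradient feedback. Condition \eqref{eq:envelope} is
instead pointwise in time, and no gradients are measured. Shamir
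\cite{shamir} showed that noisy derivative-free convex optimization on a
known domain can require a number of samples quadratic in $n$. In our
problem the inputs that may be tried depend on the unknown function, and
the dependence on $n$ ranges from none to quadratic. We are not aware of an
earlier algorithm-independent bound on the attractivity rate.

Several of our tools are borrowed. The design uses the spherical gradient
estimate of \cite{fkm} and projected online gradient ascent
\cite{zinkevich}. Low-dimensional subspaces have been used for safe tuning
in \cite{linebo} and for derivative-free optimization in \cite{cr}. The
exponential drift argument in the proof of Theorem~\ref{thm:design} follows
\cite{hajek}. The lower bounds use the usual changes of measure, together
with the log-determinant potential familiar from linear bandits \cite{aps}.

\subsection{Results and Contribution}

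Under the slope, curvature and shape conditions of
Assumptions~\ref{as:slope}--\ref{as:shape}, we give an algorithm
(Theorem~\ref{thm:design}) and a converse for all algorithms
(Theorem~\ref{thm:converse}). In the parameter range of
Corollary~\ref{cor:law}, they agree up to a factor that depends only on the
ratio $\kappa$ of the two slope bounds. No logarithmic factor is lost. In
that range they have three consequences.

First, the largest assignable rate is inversely proportional to the worst
initial violation $R$. If nothing is known about $h$ at the start and $h$ is
affine, as in \cite{wks-local}, the smallest possible tolerance scales as
$(\sigma^2cR)^{1/3}$.

Second, the tradeoff survives exact initialization of the estimators when
$h$ is curved and $n\ge2$. Every rate is then assignable for
$R\le\gamma^2/(2M)$, while the rate must fall as $1/R$ for large $R$. This is
a precise form of the distinction between local and semiglobal designs drawn
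in \cite{wks-local}.

Third, curvature sets the cost of dimension. For affine barriers the order
of the optimal rate does not depend on $n$ once $n$ exceeds the logarithm
of the inverse failure probability. For concave barriers with no curvature
bound, such as a minimum of several constraints, it falls as $n^{-2}$.

The results concern the safety requirement \eqref{eq:envelope}. We claim no
new convergence rate for $J$, but Corollary~\ref{cor:handover} shows that any
optimizer that is safe from a strictly safe start can be appended.

Organization: Section~\ref{sec:algo} gives the model and the algorithm, and
Section~\ref{sec:main} states the main results. Section~\ref{sec:safety}
analyzes the design, and Section~\ref{sec:limits} develops the converse.
Section~\ref{sec:nonconcave} treats strongly curved nonconcave barriers, and
Section~\ref{sec:examples} gives two examples. The proofs of the theorems are
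completed in the appendix.

\section{Algorithm}\label{sec:algo}

\subsection{Measurement Model and Notation}

The barrier is measured in white noise of known intensity $\sigma>0$:
\begin{equation}\label{eq:meas}
 dY=h(\theta(t))\,dt+\sigma\,dW ,
\end{equation}
where $W$ is a standard Brownian motion. An \emph{algorithm} is any causal
rule that produces a right-continuous input $\theta(t)$ with left limits from
$Y$ and an independent random seed. We require the closed loop to have a
unique solution on $[0,\infty)$ for every Lipschitz $h$. The input may jump,
also at $t=0$. The algorithm may measure $J$ as well, with independent noise.
Since $J$ is unrelated to $h$, we regard it as fixed and its noise as part of
the seed. The filtration generated by $Y$ and the seed is $\mathcal F_t$.

In a \emph{cold start}, the algorithm knows only $\theta_0$ and the constants
$\gamma,\kappa,b,R,M$ of Section~\ref{sec:main}. In a \emph{warm start}, it
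is also told $h(\theta_0)$ and $\nabla h(\theta_0)$, or a supergradient. This
is the ideal outcome of the estimator warm-up proposed in \cite{wks-local}.

Fix a tolerance $\eps\ge0$ and a failure probability $\delta\in(0,1/4]$.
Define
\begin{equation}\label{eq:beps}
 \beps=\begin{cases}\eps,&\text{cold start},\\
 \eps+\gamma^2/M,&\text{warm start},\end{cases}
 \qquad \ell=\ln\frac1\delta,\qquad
 \mu=\min\Big\{1,\frac{M\beps}{\gamma^2}\Big\},
\end{equation}
\begin{equation}\label{eq:Phi}
 \Phi=\ell\min\{n,\ell\}+n^2\mu^2 .
\end{equation}
We always assume $\beps>0$. A warm start with $M=0$ has $\beps=\infty$, and
$\mu$ and $\Phi$ are then not needed. The letter $C$ denotes an absolute
constant, and $C_\kappa$ a constant depending only on $\kappa$. Both may
change from line to line. We write $A\asymp B$ when
$A/C_\kappa\le B\le C_\kappa A$, and $(x)_+=\max\{x,0\}$.

\subsection{Recovery by Random Subspace Dither}\label{sec:design}

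With $C_1$ a sufficiently large absolute constant, the design constants are
\begin{gather*}
 m=\frac{\beps}{128},\qquad r=\frac{m}{\kappa\gamma},\qquad
 q=\frac1{4\kappa},\qquad a=\frac1{100\kappa},\qquad \lambda=12\kappa\ell,\\
 k=\min\{n,\lceil32\lambda+n\mu\rceil\},\qquad
 N=\lceil C_1\kappa^2k(k+\lambda)\rceil,\qquad
 T_{\rm h}=\frac{\sigma^2}{2a^2m^2},\qquad T_{\rm c}=2NT_{\rm h}.
\end{gather*}

A \emph{cycle} lasts $T_{\rm c}$ and replaces a base point $p$ by a new base
point $p'$. Draw a uniformly random $n\times k$ matrix with orthonormal
columns, and let $U$ be that matrix multiplied by $\sqrt{n/k}$. Set
$x_1=0\in\R^k$. For $i=1,\dots,N$, draw $u_i$ uniformly from the unit sphere
of $\R^k$ and hold each of the two inputs
\[
 \theta=p+rU(x_i\pm au_i)
\]
for a time $T_{\rm h}$. Let $y_i^\pm$ be the corresponding increments of $Y$
divided by $T_{\rm h}$, and update
\begin{equation}\label{eq:update}
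 G_i=\frac{k}{2am}(y_i^+-y_i^-)\,u_i,\qquad
 x_{i+1}=\Pi\Big(x_i+\frac{G_i}{k\sqrt N}\Big),
\end{equation}
where $\Pi$ projects onto the ball $\norm x\le1-a$. The cycle returns
$p'=p+rU\bar x$, where $\bar x=N^{-1}\sum_{i=1}^Nx_i$.

The complete algorithm is as follows.
\begin{enumerate}
\item In a cold start, or if $M=\infty$, set $p_0=\theta_0$. Otherwise, stop
at $\theta_0$ if $h(\theta_0)\ge b$, and set
$p_0=\theta_0+\nabla h(\theta_0)/M$ if $h(\theta_0)<b$.
\item Hold $p_0$ for a time $T_{\rm c}$, and set
$\eta_0=(Y(T_{\rm c})-Y(0))/T_{\rm c}-m$.
\item Run $K=\lceil 2(3b/4-\eta_0)_+/(qm)\rceil$ cycles, producing
$p_1,\dots,p_K$. Then stop and hold $p_K$.
\end{enumerate}

The factor $\sqrt{n/k}$ is the reason for using a subspace. A random subspace
is nearly tangent to the level set of $h$, so the dither within it can be
enlarged by this factor without using more of the tolerance. The dimension
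$k$ is large enough for this to be reliable and for the enlarged dither not
to feel the curvature of $h$. Neither $c$ nor $R$ enters the design. We have
made no attempt to optimize the numerical constants.

\section{Main Results}\label{sec:main}

The barrier $h:\R^n\to\R$ is unknown. The constants $\gamma,b,R>0$,
$\kappa\ge1$ and $M\in[0,\infty]$ are known.

\begin{assumption}\label{as:slope}
The function $h$ is $\kappa\gamma$-Lipschitz, is concave or continuously
differentiable, and has $h(\theta_0)\ge-R$. Wherever $h<b$, its gradient
(every supergradient, in the concave case) has norm at least $\gamma$.
\end{assumption}

\begin{assumption}\label{as:curv}
If $M<\infty$, then $h$ is differentiable and $\nabla h$ is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:shape}
Either $h$ is concave or $M\eps\le\gamma^2$.
\end{assumption}

The affine barriers of \cite{wks-local} correspond to $M=0$.
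Assumptions~\ref{as:slope} and \ref{as:curv} with finite $M$ are a uniform
version of the barrier conditions in \cite{wks-semi}. In that case
Assumption~\ref{as:shape} holds for all small tolerances, so nonconvex safe
sets are included.

We call $c>0$ \emph{assignable} if one algorithm satisfies
\eqref{eq:envelope} with probability at least $1-\delta$ for every $h$
obeying Assumptions~\ref{as:slope}--\ref{as:shape}. The supremum of the
assignable rates is $c^*$. The first main result describes the design.

\begin{theorem}[Practical Safety with Assignable Rate under Noise]
\label{thm:design}
Let Assumptions~\ref{as:slope}--\ref{as:shape} hold with $b\ge\beps$, and set
$v=qm/(4T_{\rm c})$. Then
\begin{equation}\label{eq:v}
 v\ge\frac{\beps^{\,3}}{C_\kappa\,\sigma^2\Phi}.
\end{equation}
With probability at least $1-\delta$, the algorithm of
Section~\ref{sec:design} stops at a time $t_{\rm s}\le(b+R)/v$ and satisfies
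\begin{align}
 h(\theta(t))&\ge h(\theta_0)+vt-\eps &&\text{for }0\le t<t_{\rm s},
 \label{eq:ramp}\\
 h(\theta(t))&\ge\max\{b/2,\;h(\theta_0)-\eps\} &&\text{for }t\ge t_{\rm s}.
 \label{eq:final}
\end{align}
In particular, every $c\le v/R$ is assignable.
\end{theorem}

The second main result says that no algorithm does better, except on small
regions.

\begin{theorem}[Tradeoff between Rate and Region]\label{thm:converse}
There are absolute constants $\kappa_0$ and $C_0$ with the following
properties.
\begin{enumerate}
\item[(i)] If $R\le\beps/2$, every rate is assignable.
\item[(ii)] Let $\kappa\ge\kappa_0$ and $R\ge C_0\beps$, and let $n\ge2$ in a
warm start. Suppose an algorithm satisfies \eqref{eq:envelope} with
probability at least $1-\delta$ for every smooth concave $h$ obeying
Assumptions~\ref{as:slope} and \ref{as:curv}. Then
\begin{equation}\label{eq:converse}
 c\le\frac{C_0\,\beps^{\,3}}{\sigma^2R\,\Phi}.
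\end{equation}
\end{enumerate}
In a cold start, $\kappa\ge3$ and $R\ge8\eps$ suffice for (ii). In a warm
start, (ii) holds even if the algorithm is told $h$ on the whole ball of
radius $\beps/\gamma$ about $\theta_0$.
\end{theorem}

\begin{corollary}[Largest Assignable Rate]\label{cor:law}
Let $\kappa\ge\kappa_0$, $R\ge C_0\beps$ and $b\ge\beps$, and let $n\ge2$ in
a warm start. For the barriers obeying
Assumptions~\ref{as:slope}--\ref{as:shape},
\begin{align*}
 c^*R&\asymp\frac{\eps^3}{\sigma^2\big(\ell\min\{n,\ell\}
      +n^2\min\{1,M\eps/\gamma^2\}^2\big)} &&\text{in a cold start},\\
 c^*R&\asymp\frac{(\eps+\gamma^2/M)^3}{\sigma^2\,n(n+\ell)}
      &&\text{in a warm start}.
\end{align*}
\end{corollary}

\begin{proof}
Combine the two theorems. In a warm start $\mu=1$, so
$\Phi\asymp n(n+\ell)$.
\end{proof}

Optimizing $J$ afterwards places no further restriction on the rate.

\begin{corollary}[Optimization after Recovery]\label{cor:handover}
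In Theorem~\ref{thm:design}, let $\eps>0$ and $c\le v/R$. Suppose an optimizer
for \eqref{eq:problem}, started at any point with $h\ge b/2$, keeps $h\ge0$
and meets a convergence guarantee with probability at least $1-\delta'$. Then
one algorithm satisfies \eqref{eq:envelope} and, after a finite delay, the
same guarantee, with probability at least $1-\delta-\delta'$.
\end{corollary}

\begin{proof}
On the event constructed in the proof of Theorem~\ref{thm:design}, the
algorithm knows an upper bound $\bar h$ on $h(\theta_0)$, namely $\eta_0+2m$
in a cold start and $h(\theta_0)$ in a warm start. Hold the final point until
$\bar h\ee^{-ct}\le\eps$, and then start the optimizer. From then on,
$h\ge0$ implies \eqref{eq:envelope}.
\end{proof}

The method of \cite{lbsgd} is such an optimizer for smooth convex problems
with a bounded safe set. It reaches any prescribed accuracy from noisy
function values.

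\section{Safety}\label{sec:safety}

Recovery takes on the order of $R/\beps$ cycles. Requiring all of them to
succeed would introduce a factor $\ln(R/\beps)$ that is absent from
\eqref{eq:converse}. We therefore allow failures and bound an exponential
moment of the loss that a failure causes.

\begin{proposition}[Progress in One Cycle]\label{prop:cycle}
Let Assumptions~\ref{as:slope}--\ref{as:shape} hold. For a cycle started at
any point $p$, there is a random variable $X\ge0$ with
$\E\,\ee^{\lambda X}\le2$ such that
\begin{align}
 h(p')&\ge\min\{h(p),\,b-2m\}+(q-X)m,\label{eq:gain}\\
 h(\theta(t))&\ge h(p)-(3+X)m\quad\text{throughout the cycle}.\label{eq:dip}
\end{align}
\end{proposition}

\begin{proof}
Define $f(x)=(h(p+rUx)-h(p))/m$ on the unit ball of $\R^k$. Every input of
the cycle, and $p'$, has the form $p+rUx$ with $\norm x\le1$. Let
$Z=\norm{U^T\nabla h(p)}/\norm{\nabla h(p)}$, with $Z=1$ if $k=n$ or
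$\nabla h(p)=0$. Put $\mu_0=1/(64\kappa)$.

\textbf{Step 1: the restricted barrier.}
Suppose first that $nM\beps\le2k\gamma^2$. Then $\nabla f$ is Lipschitz with
constant
\[
 \frac{Mr^2n}{km}=\frac{Mmn}{k\kappa^2\gamma^2}\le\mu_0 .
\]
Also $\norm{\nabla f(0)}\le Z$, and $\norm{\nabla f(0)}\ge Z/\kappa$ if
$h(p)<b$.

Suppose instead that $nM\beps>2k\gamma^2$. The definition of $k$ then forces
$k=n$. Hence $M\beps>2\gamma^2$ and $M\eps>\gamma^2$, so $h$ is concave. Thus
$f$ is concave and $1$-Lipschitz. Let $p^\circ$ maximize $h$ on the ball of
radius $r$ about $p$. If $h(p^\circ)<b$, some supergradient at $p^\circ$ is an
outer normal to the ball and has norm at least $\gamma$. This gives
$h(p^\circ)\ge h(p)+\gamma r$. Consequently $\max f\ge1/\kappa$ whenever
$h(p)\le b-m$.

In both cases $|f|\le Z+\frac12\le1+Z^2$, and
$f(x)-\mu_0\norm x^2/2$ is concave. On the event $Z\in[\frac12,2]$, the
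function $f$ is $3$-Lipschitz and
\begin{equation}\label{eq:available}
 \max f\ge\frac1{2\kappa}-\frac{\mu_0}2\ge\frac{0.49}{\kappa}
 \qquad\text{if }h(p)\le b-m .
\end{equation}

\textbf{Step 2: the random subspace.}
If $Z$ is not identically $1$, then $k\ge32\lambda$. By
\cite[Lemma~2.2]{dg}, the probability that $Z^2\le s$ for $s<1$, or that
$Z^2\ge s$ for $s>1$, is at most $\exp(k(1-s+\ln s)/2)$. Therefore
\[
 \Prob\{Z\notin[\tfrac12,2]\}\le2\ee^{-0.3k}\le\tfrac12\ee^{-8\lambda}.
\]
The product of $Z^2$ and an independent $\chi^2_n/n$ variable has the law of
$\chi^2_k/k$. Jensen's inequality gives
\begin{equation}\label{eq:Zmgf}
 \E\,\ee^{2\lambda Z^2}\le(1-4\lambda/k)^{-k/2}\le\ee^{4\lambda}.
\end{equation}
The final bounds in both displays are trivial when $Z\equiv1$.

\textbf{Step 3: the ascent.}
Condition on a matrix $U$ with $Z\in[\frac12,2]$. Let $f_a(x)$ be the mean of
$f$ over the ball of radius $a$ about $x$. By the choice of $T_{\rm h}$,
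\[
 G_i=k(D_i+\xi_i)u_i,\qquad
 D_i=\frac{f(x_i+au_i)-f(x_i-au_i)}{2a},\qquad |D_i|\le3,
\]
where $\xi_i$ is standard normal and independent of $u_i$ and of the past.
The divergence theorem shows that the conditional mean of $G_i$ given the
past is $\nabla f_a(x_i)$ \cite{fkm}.

Let $x^*$ be $1-a$ times a maximizer of $f$. Expand $\norm{x_{i+1}-x^*}^2$
using \eqref{eq:update} and sum over $i$ to get
\[
 \frac1N\sum_iG_i^T(x^*-x_i)
 \le\frac{k}{2\sqrt N}\Big(1+\frac1N\sum_i(D_i+\xi_i)^2\Big).
\]
This is at most $12k/\sqrt N$ unless $\sum_i\xi_i^2>2N$, which has
probability at most $\ee^{-N/8}$.

Given the past, $u_i^T(x^*-x_i)$ has sub-Gaussian norm at most $C/\sqrt k$,
and $D_i+\xi_i$ has sub-Gaussian norm at most $C$. The martingale
differences $(\nabla f_a(x_i)-G_i)^T(x^*-x_i)$ therefore have conditional
sub-exponential norm at most $C\sqrt k$ \cite[Chapters~2--3]{vershynin}. By
Bernstein's inequality, their average is at most
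$C\sqrt k(\sqrt{\lambda/N}+\lambda/N)$, except with probability
$\ee^{-9\lambda}$. For $C_1$ large enough, we conclude that
\begin{equation}\label{eq:lin}
 \frac1N\sum_i\nabla f_a(x_i)^T(x^*-x_i)\le\frac1{10\kappa}
\end{equation}
except with probability $\frac12\ee^{-8\lambda}$.

Concavity of $f_a(x)-\mu_0\norm x^2/2$ gives
\[
 f_a(x^*)\le f_a(x_i)+\nabla f_a(x_i)^T(x^*-x_i)+2\mu_0,\qquad
 \frac1N\sum_if_a(x_i)\le f_a(\bar x)+\frac{\mu_0}2 .
\]
Also $|f_a-f|\le3a$ and $f(x^*)\ge\max f-3a$. Hence \eqref{eq:lin} implies
\begin{equation}\label{eq:nearmax}
 f(\bar x)\ge\max f-9a-\frac52\mu_0-\frac1{10\kappa}
 \ge\max f-\frac{0.23}\kappa .
\end{equation}

\textbf{Step 4: the loss.}
Say that the cycle fails if $Z\notin[\frac12,2]$ or \eqref{eq:lin} is false.
This has probability at most $\ee^{-8\lambda}$. Set $X=2+Z^2$ on failure and
$X=0$ otherwise. The Cauchy--Schwarz inequality and \eqref{eq:Zmgf} give
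\[
 \E\,\ee^{\lambda X}\le1+\big(\ee^{-8\lambda}\,
 \E\,\ee^{2\lambda(2+Z^2)}\big)^{1/2}\le2 .
\]
On failure $|f|\le X-1$, which implies \eqref{eq:gain} and \eqref{eq:dip}.
Otherwise $|f|\le3$, which gives \eqref{eq:dip}. If in addition
$h(p)\le b-m$, then $f(\bar x)\ge q$ by \eqref{eq:available} and
\eqref{eq:nearmax}. If $h(p)>b-m$, then $f(\bar x)\ge-q$ because
$\max f\ge0$, and so $h(p')\ge b-2m+qm$. This proves \eqref{eq:gain}.
\end{proof}

The appendix chains these cycles together to prove Theorem~\ref{thm:design}.

\section{Limits on the Attractivity Rate}\label{sec:limits}

We use Girsanov's theorem in the following form \cite{ls}. Suppose that the
drift of $Y$ under $\Prob'$ exceeds its drift under $\Prob$ by
$\sigma\psi(t)$, and that the energy $\int_0^\tau\psi^2dt$ is bounded by a
constant for a bounded stopping time $\tau$. Then, on $\mathcal F_\tau$,
\begin{equation}\label{eq:girsanov}
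 \frac{d\Prob'}{d\Prob}
 =\exp\Big(\int_0^\tau\psi\,dW-\frac12\int_0^\tau\psi^2dt\Big),
\end{equation}
where $W$ is the noise under $\Prob$. The Kullback--Leibler divergence between
the two laws is thus half the expected energy. In all lower bounds we take
$\theta_0=0$.

\subsection{The Cube Root}

The exponent in \eqref{eq:converse} already appears with two affine
barriers, where the constant can be computed. Let $z_\delta$ be the upper
$\delta$-quantile of the standard normal law.

\begin{proposition}[Two Affine Barriers]\label{prop:two}
Let $0<\eps<R$ and $h_\pm(\theta)=-R\pm\gamma\theta_1$. If a cold-start
algorithm satisfies \eqref{eq:envelope} with probability at least $1-\delta$
for both signs, then
\begin{equation}\label{eq:two}
 \eps^3\ge3z_\delta^2\,\sigma^2c\,(R-\eps).
\end{equation}
Conversely, such an algorithm exists if $\eps^3\ge3z_\delta^2\sigma^2cR$.
\end{proposition}

\begin{proof}
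Take $\eps'\in(\eps,R)$, and let $t_0$ be the zero of
$w(t)=\eps'-R(1-\ee^{-ct})$. Let $\tau\le t_0$ be the first time at which
$\gamma|\theta_1|\ge w$. For $h_\pm$, condition \eqref{eq:envelope} implies
$\pm\gamma\theta_1>-w$, and hence $\pm\theta_1(\tau)>0$. The sign of
$\theta_1(\tau)$ is therefore a test between the two barriers with both error
probabilities at most $\delta$.

The energy up to $\tau$ is at most $I=4\sigma^{-2}\int_0^{t_0}w^2dt$.
Substituting $u=R(1-\ee^{-ct})$ gives
\begin{equation}\label{eq:I}
 \frac{4\eps'^3}{3\sigma^2cR}\le I\le\frac{4\eps'^3}{3\sigma^2c(R-\eps')}.
\end{equation}
After $\tau$, give the tester further white-noise observations of the sign
until the energy equals $I$. The log-likelihood ratio is then normal with mean
$\pm I/2$ and variance $I$. By the Neyman--Pearson lemma, both errors can be
at most $\delta$ only if $\sqrt I/2\ge z_\delta$. Letting
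$\eps'\downarrow\eps$ proves \eqref{eq:two}.

For the converse, take $\eps'=\eps$ and apply $\gamma\theta_1=w(t)$ until
$t_0$. This input satisfies \eqref{eq:envelope} for both signs. At $t_0$,
jump into the safe set of the more likely barrier. The error probability is
at most $\delta$ if $\sqrt I/2\ge z_\delta$, and \eqref{eq:I} completes the
proof.
\end{proof}

\subsection{A Probing Problem}

To obtain the dependence on dimension and curvature, we reduce both kinds of
start to one linear problem. Fix $d\ge1$, $\nu\in[0,1]$ and $\beta,T>0$. An
algorithm chooses $x(t)\in\R^d$ and observes $dY=g^Tx\,dt+\sigma\,dW$, where
$g$ is unknown. It \emph{succeeds} if
\begin{equation}\label{eq:probe}
 g^Tx(t)\ge\nu\norm{x(t)}-\beta\ \text{ for all }t\in[0,T],
 \qquad g^Tx(T)\ge\beta .
\end{equation}
Write $\Prob_g$ for the law of the experiment, and let
$Q_t=\sigma^{-2}\int_0^tx(u)x(u)^Tdu$.

Suppose that $g$ has the prior $\mathcal N(0,s^2I)$ and that $Q_\tau$ is
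bounded. By \eqref{eq:girsanov}, the law of $g$ given $\mathcal F_\tau$ is
normal with covariance $\Sigma_\tau=(s^{-2}I+Q_\tau)^{-1}\preceq s^2I$. Its
mean $\hat g_\tau$ satisfies
\begin{equation}\label{eq:post}
 \E\norm{\hat g_\tau}^2=\E\tr(s^2I-\Sigma_\tau)\le s^4\,\E\tr Q_\tau .
\end{equation}

\begin{proposition}[Time Needed for Safe Probing]\label{prop:probe}
If an algorithm succeeds with probability at least $1-\delta$ for every $g$
with $1\le\norm g\le2$, then
\[
 T\ge\frac{\sigma^2}{C\beta^2}\big(\ell\min\{d,\ell\}+d^2\nu^4\big).
\]
\end{proposition}

\begin{proof}
We prove three bounds. The first takes the place of the second when
$\ell<13$, and of the third when $d\nu^2<32$.

\textbf{Bound 1: $T\ge\sigma^2/(16\beta^2)$.}
Take $g=\pm e_1$, and let $\tau$ be the smaller of $T$ and the first time at
which $|x_1|\ge2\beta$. Success implies $\pm x_1(\tau)>0$. The two laws on
$\mathcal F_\tau$ therefore have total variation distance at least $1/2$.
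Their divergence is at most $8\beta^2T/\sigma^2$, and Pinsker's inequality
gives the bound.

\textbf{Bound 2: the term $\ell\min\{d,\ell\}$, for $\ell\ge13$.}
Let $j=\min\{d,\lfloor\ell/13\rfloor\}$. We restrict $g$ to the first $j$
coordinates and discard the other coordinates of $x$. Let $\omega$ be the
volume of the unit ball of $\R^j$.

For $1\le\norm g\le2$, let $B_g$ be the event that at some $t\le T$ with
$g^TQ_tg<\ell/2$, either $g^Tx(t)<-\beta$, or $t=T$ and $g^Tx(T)<\beta$. Then
$\Prob_g(B_g)\le\ee^{-\ell}$. This event is decided by the time $g^TQ_tg$
reaches $\ell/2$, or by $T$ if that is earlier. At that stopping time,
\eqref{eq:girsanov} gives $\E_g(d\Prob_0/d\Prob_g)^2\le\ee^{\ell/2}$, where
$\Prob_0$ is the law for $g=0$. By the Cauchy--Schwarz inequality,
$\Prob_0(B_g)\le\ee^{-\ell/4}$.

Call $g$ \emph{bad} on a sample path if $B_g$ occurs. By Fubini's theorem,
there is a path on which the bad vectors have volume at most
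$\ee^{-\ell/4}2^j\omega$. Fix this path and set $A_t=I+10Q_t/\ell$.

Consider any $t\le T$ with $\det A_t\le2^j$. There is a unit vector $u$ with
$u^TA_tu\le2$, and we choose its sign so that $u^Tx(t)\le0$. Write
$A_t^{-1/2}x(t)=\norm{A_t^{-1/2}x(t)}\,e$ with $\norm e=1$. Consider the
ellipsoid
\[
 \mathcal E=\Big\{\tfrac32u+A_t^{-1/2}w:\ \norm{w+\tfrac38e}\le\tfrac18\Big\}.
\]
Since $\norm w\le\frac12$ and $A_t\succeq I$, every $g\in\mathcal E$ satisfies
\[
 1\le\norm g\le2,\qquad
 g^TQ_tg\le\frac\ell{10}\Big(\frac32+\frac12\Big)^2<\frac\ell2,\qquad
 g^Tx(t)\le-\frac14\norm{A_t^{-1/2}x(t)} .
\]
The volume of $\mathcal E$ is at least $8^{-j}2^{-j/2}\omega$. This exceeds
$\ee^{-\ell/4}2^j\omega$ because $\ell\ge13j$, so $\mathcal E$ contains a
vector that is not bad. It follows that $t\ne T$ and
$\norm{A_t^{-1/2}x(t)}\le4\beta$.

Thus $\ln\det A_t$ rises from $0$ to $j\ln2$ before time $T$. Until it does,
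its derivative is, almost everywhere,
\[
 \frac{10}{\ell\sigma^2}\norm{A_t^{-1/2}x(t)}^2
 \le\frac{160\beta^2}{\ell\sigma^2}.
\]
Therefore $T\ge j\ell\sigma^2\ln2/(160\beta^2)$, and
$j\ge\min\{d,\ell\}/26$.

\textbf{Bound 3: the term $d^2\nu^4$, for $d\nu^2\ge32$.}
Draw $g$ from $\mathcal N(0,(2/d)I)$. Chebyshev's inequality gives
$1\le\norm g\le2$ with probability at least $1-8/d\ge3/4$. The algorithm thus
succeeds with probability at least $1/2$.

Let $\tau$ be the smaller of $T$ and the first time at which
$\norm x\ge2\beta/\nu$. On success $x(\tau)\ne0$, and its direction $u$
satisfies $g^Tu\ge\nu/2$. This follows from the first condition in
\eqref{eq:probe} if $\norm{x(\tau)}\ge2\beta/\nu$, and from the second
otherwise. Set $u=0$ if $x(\tau)=0$. Since $u$ is
$\mathcal F_\tau$-measurable, \eqref{eq:post} gives
\[
 \frac{\nu^2}8\le\E(g^Tu)^2\le\frac2d+\E\norm{\hat g_\tau}^2
 \le\frac{\nu^2}{16}+\frac{16\beta^2T}{d^2\nu^2\sigma^2}.
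\]
Hence $T\ge\sigma^2d^2\nu^4/(256\beta^2)$.
\end{proof}

The appendix proves Theorem~\ref{thm:converse} by constructing barriers for
which \eqref{eq:envelope} implies \eqref{eq:probe}.

\section{Strongly Curved Nonconcave Barriers}\label{sec:nonconcave}

In a cold start, the factor $\Phi$ stops growing with $M$ once
$M\eps\ge\gamma^2$. This is due to concavity, which makes a wide dither
informative about the direction of recovery. Without concavity, a wide dither
may reveal almost nothing. The next result shows that
Assumption~\ref{as:shape} cannot be removed from Theorem~\ref{thm:design}.

\begin{theorem}[Limit without Concavity]\label{thm:nonconcave}
There are absolute constants $\kappa_1$ and $C$ with the following property.
Let $\kappa\ge\kappa_1$, $R\ge8\eps$ and $M\eps\ge\gamma^2$. Suppose a
cold-start algorithm satisfies \eqref{eq:envelope} with probability at least
$3/4$ for every $h$ obeying Assumptions~\ref{as:slope} and \ref{as:curv}. Then
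\[
 c\le\frac{C\eps^3}
 {\sigma^2R\,\min\{(nM\eps/\gamma^2)^2,\ \ee^{n/256}\}} .
\]
\end{theorem}

The proof is in the appendix. With no curvature bound, the rate is
exponentially small in $n$. We do not know the exact order of the optimal
rate in the setting of Theorem~\ref{thm:nonconcave}.

\section{Examples}\label{sec:examples}

\subsection{Example 1: Scalar System}

Suppose that averaging the safety signal over $10$~ms leaves an error with
standard deviation $0.01R$, so that $\sigma^2=10^{-6}R^2$~s. Take
$c=1$~s$^{-1}$ and $\delta=10^{-3}$, for which $z_\delta\approx3.09$. If the
sign of the slope is unknown, \eqref{eq:two} gives $\eps>0.03R$. No choice of
dither or filter avoids this violation. A tolerance of $0.003R$ requires
$c<10^{-3}$~s$^{-1}$.

\subsection{Example 2: Many Parameters}

Consider a cold start with a concave barrier and $n\ge\ell$, in the range of
Corollary~\ref{cor:law}. Table~\ref{tab:regimes} lists the three regimes. At
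the smallest tolerances, additional parameters cost nothing. In the middle
regime the rate is linear in the tolerance, because a wider dither must be
spread over more dimensions to avoid the curvature.

\begin{table}[h]
\centering
\caption{Orders of the optimal rate and of the dither dimension.}
\label{tab:regimes}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Tolerance & $c^*R$ & $k$\\
\hline
$\eps\le\ell\gamma^2/(nM)$ & $\eps^3/(\sigma^2\ell^2)$ & $\ell$\\
$\ell\gamma^2/(nM)\le\eps\le\gamma^2/M$ & $\eps\gamma^4/(\sigma^2n^2M^2)$
 & $nM\eps/\gamma^2$\\
$\eps\ge\gamma^2/M$ & $\eps^3/(\sigma^2n^2)$ & $n$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under measurement noise, the tradeoff between the attractivity rate and the
region of initial conditions binds every algorithm. For static barriers with
known slope bounds that are concave or mildly curved, we have found its order
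in the tolerance, noise, confidence, curvature and dimension, within the
range of Corollary~\ref{cor:law}. Exact initialization of the estimators
enlarges the effective tolerance by $\gamma^2/M$, but for $M>0$ and $n\ge2$
the rate still falls as $1/R$.

The sharp dependence on $\kappa$, the transition range
$\beps/2<R<C_0\beps$, and the exact order for strongly curved nonconcave
barriers remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:design}}

\begin{proof}
We have $v=qa^2m^3/(4N\sigma^2)$. If $n\le\ell$, then
$k(k+\lambda)\le C_\kappa n\ell$. If $n>\ell$, then
$k(k+\lambda)\le C_\kappa(\ell+n\mu)^2$. In both cases $N\le C_\kappa\Phi$,
which proves \eqref{eq:v}.

If the algorithm stops in its first step, the claims are immediate.
Otherwise,
\begin{equation}\label{eq:start}
 h(p_0)\ge h(\theta_0),\qquad h(p_0)-\beps/2\ge h(\theta_0)-\eps .
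\end{equation}
Indeed, either $p_0=\theta_0$ and $\beps=\eps$, or the gradient step raises
$h$ by at least $\norm{\nabla h(\theta_0)}^2/(2M)\ge\gamma^2/(2M)$.

The initial measurement has standard deviation $am/\sqrt N$. Except with
probability $\ee^{-\lambda}$, therefore, $h(p_0)-2m\le\eta_0\le h(p_0)$.
Condition on such a value of $\eta_0$, which also fixes $K$. Define the
schedule and the lag behind it by
\[
 \eta_j=\eta_0+jqm/2,\qquad \Delta_j=(\eta_j-h(p_j))_+/m .
\]
Then $\Delta_0=0$ and $\eta_K\ge\max\{3b/4,\eta_0\}$. For $j<K$ we have
$\eta_j<3b/4\le b-2m$.

Let $X_j$ be the variable of Proposition~\ref{prop:cycle} for the cycle that
starts at $p_j$. By \eqref{eq:gain},
$\Delta_{j+1}\le(\Delta_j+X_j-q/2)_+$. The conditional mean of
$\ee^{\lambda X_j}$ given the earlier cycles is at most $2$. Also
$\lambda q=3\ell$, so $\ee^{-\lambda q/4}\le1/2$. It follows that
\[
 \E\,\ee^{\lambda\Delta_{j+1}}
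 \le1+2\ee^{-\lambda q/2}\,\E\,\ee^{\lambda\Delta_j}
 \le1+\tfrac12\E\,\ee^{\lambda\Delta_j}.
\]
By induction, $\E\,\ee^{\lambda\Delta_j}\le2$ and
$\E\,\ee^{\lambda(\Delta_j+X_j)}\le4$. Markov's inequality now shows that
\begin{equation}\label{eq:good}
 \Delta_K\le1\quad\text{and}\quad
 \Delta_j+X_j\le1+jq/4\ \text{ for all }j<K,
\end{equation}
except with probability
$2\ee^{-\lambda}+4\ee^{-\lambda}\sum_{j\ge0}2^{-j}=10\ee^{-\lambda}$. The
total failure probability is at most $11\ee^{-\lambda}\le\delta$.

Assume \eqref{eq:good}. The cycle from $p_j$ ends at time $(j+2)T_{\rm c}$.
During that cycle, \eqref{eq:dip} gives
\[
 h(\theta(t))\ge\eta_j-(\Delta_j+X_j+3)m
 \ge h(p_0)-6m+\frac{jqm}4\ge h(p_0)-7m+vt .
\]
The last bound also holds during the initial measurement. At the end,
\[
 h(p_K)\ge\eta_K-m\ge\max\{b/2,\;h(p_0)-3m\}.
\]
Since $7m\le\beps/2$, these bounds and \eqref{eq:start} prove \eqref{eq:ramp}
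and \eqref{eq:final}. From $\eta_0\ge-R-2m$ we obtain
\[
 t_{\rm s}=(K+1)T_{\rm c}\le\frac{(3b/4-\eta_0)_++qm}{2v}\le\frac{b+R}v .
\]
Finally, $h(\theta_0)\ee^{-ct}$ is at most $h(\theta_0)+cRt$ and at most
$\max\{h(\theta_0),0\}$. Hence \eqref{eq:ramp} and \eqref{eq:final} imply
\eqref{eq:envelope} when $cR\le v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
\textbf{Part (i).} Perform only the first step of the algorithm and hold the
resulting point. If the algorithm stops at $\theta_0$ with
$h(\theta_0)\ge b$, then \eqref{eq:envelope} is clear. Otherwise
\eqref{eq:start}, whose proof does not use $b\ge\beps$, and $R\le\beps/2$
give $h(p_0)\ge\max\{h(\theta_0),0\}-\eps$. This implies \eqref{eq:envelope}
for every $c$. In a warm start with $M=0$, the affine barrier is known
exactly, and a sufficiently long step along its gradient does the same.

\textbf{Part (ii): the reduction.} Suppose we have admissible barriers
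\[
 h_g(\theta)=-R+g^Tx(\theta)-\Psi(\theta),\qquad
 g\in\R^d,\quad1\le\norm g\le2,
\]
which all supply the same initial information. Suppose also that the known
functions $x$ and $\Psi$ satisfy
\begin{equation}\label{eq:family}
 x(0)=0,\qquad\Psi(0)=0,\qquad
 \Psi(\theta)-\eps\ge\nu\norm{x(\theta)}-\beta .
\end{equation}
Removing the known drift $-R-\Psi(\theta)$ from \eqref{eq:meas} leaves the
observation of the probing problem. Condition \eqref{eq:envelope} implies
\[
 g^Tx\ge\nu\norm x-\beta+R(1-\ee^{-ct}).
\]
If $R\ge4\beta$, define $T$ by $R(1-\ee^{-cT})=2\beta$. Then
$T\le4\beta/(cR)$, and \eqref{eq:envelope} implies \eqref{eq:probe}.
Proposition~\ref{prop:probe} yields
\begin{equation}\label{eq:reduced}
 c\le\frac{C\beta^3}{\sigma^2R\,(\ell\min\{d,\ell\}+d^2\nu^4)} .
\end{equation}

\textbf{Cold start.} Take $d=n$, $\nu=\sqrt\mu/4$, $\beta=2\eps$, and
\[
 x(\theta)=\tfrac43\gamma\theta,\qquad
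 \Psi(\theta)=\sqrt{\eps^2+\nu^2\norm{x(\theta)}^2}-\eps .
\]
Then \eqref{eq:family} holds, and each $h_g$ is smooth and concave. Its slope
lies between $\frac43\gamma(1-\nu)\ge\gamma$ and
$\frac43\gamma(2+\nu)\le3\gamma$. Its Hessian has norm at most
$\gamma^2\mu/(9\eps)\le M$. For $\kappa\ge3$ and $R\ge8\eps$, the bound
\eqref{eq:reduced} gives \eqref{eq:converse}.

\textbf{Warm start.} Take $d=n-1$. Write $z=(z_1,z')\in\R\times\R^{n-1}$ and
$\rho(z)=\sqrt{1+\norm z^2}$. Fix a smooth cutoff $\chi$ with values in
$[0,1]$, equal to $0$ for $\norm z\le1/2$ and to $1$ for $\norm z\ge1$. We
take it radial, with a profile independent of $n$. Choose an absolute constant
$\zeta\in(0,1/2]$ so small that the gradient and Hessian of
$\zeta\chi(z)g^Tz'$ have norm at most $1/10$ for $\norm z\le1$ and
$\norm g\le2$. Let $\alpha=\zeta^2/5$ and
\[
 f_g(z)=z_1+\zeta\chi(z)\,g^Tz'-(1+\alpha)(\rho(z)-1).
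\]

For $\norm z\le1$ we have $\nabla^2\rho\succeq2^{-3/2}I$. In that region,
therefore, $\nabla^2f_g\preceq0$ and
\[
 \norm{\nabla f_g}\ge1-\frac{1+\alpha}{\sqrt2}-\frac1{10}\ge\alpha .
\]
For $\norm z\ge1$ we have $\nabla^2f_g=-(1+\alpha)\nabla^2\rho\preceq0$ and
\[
 \norm{\nabla f_g}\ge\sqrt{1+\zeta^2}-(1+\alpha)\ge\alpha .
\]
Everywhere, $\norm{\nabla f_g}\le4$ and $\norm{\nabla^2f_g}\le2$. Now set
\[
 H=\frac{2\beps}{\alpha^2},\qquad z=\frac{\gamma\theta}{\alpha H},\qquad
 h_g(\theta)=-R+Hf_g(z).
\]
Each $h_g$ is smooth and concave, with slope in $[\gamma,4\gamma/\alpha]$. Its
Hessian has norm at most $2\gamma^2/(\alpha^2H)=\gamma^2/\beps\le M$. All the
$h_g$ coincide for $\norm\theta\le\beps/(\alpha\gamma)$, so knowing $h$ on
the ball of radius $\beps/\gamma$ reveals nothing about $g$.

In the notation of the reduction, $x=H\zeta\chi(z)z'$ and
$\Psi=H((1+\alpha)(\rho-1)-z_1)$. Since $z_1\le\rho$, $\norm x\le H\rho$ and
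$\eps\le H$,
\[
 \Psi-\eps\ge\alpha H\rho-3H\ge\alpha\norm x-3H .
\]
Thus \eqref{eq:family} holds with $\nu=\alpha$ and $\beta=3H$. Here $\alpha$
is an absolute constant, $\mu=1$ and $d\ge n/2$. For $\kappa\ge4/\alpha$ and
$R\ge24\beps/\alpha^2$, the bound \eqref{eq:reduced} gives
\eqref{eq:converse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconcave}}

\begin{proof}
It suffices to treat finite $M$, since the class of barriers grows with $M$.

\textbf{The barriers.} For $z\in\R^n$, let $\rho=\sqrt{1+\norm z^2}$,
$x=z/\rho$ and $s=g^Tx$. Define
\[
 f_g(z)=2s-\rho+1+\rho\,\varphi(s),\qquad\varphi(s)=32(s-\tfrac14)_+^2 .
\]
Then $f_g(0)=0$ and
\[
 \nabla f_g=A\,(g-sx)+(\varphi(s)-1)\,x,\qquad
 A=2\sqrt{1-\norm x^2}+\varphi'(s).
\]
We claim that this expression does not vanish for $\norm x\le1$ and
$0.8\le\norm g\le1.2$.

If $x$ is not parallel to $g$, vanishing requires $A=0$. Then $\varphi(s)=0$,
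and the expression equals $-x\ne0$. If $x=ug/\norm g$ with $|u|\le1$, the
component along $g$ is
\[
 A\norm g(1-u^2)+(\varphi(s)-1)u .
\]
This is positive if $u\le0$ or if $\varphi(s)>1$. In the remaining case
$0<u<0.54$, and the component is at least $1.6(1-u^2)^{3/2}-u>0$. This
proves the claim.

The norm of the expression depends only on $\norm g$, $\norm x$ and $s$. By
compactness, it lies between two positive absolute constants $\alpha_1$ and
$\alpha_2$. The functions $x$, $1/\rho$ and $s$ are bounded and Lipschitz in
$z$, so $\nabla f_g$ is Lipschitz with an absolute constant $\alpha_3$. Set
\[
 H=\frac{\alpha_3\gamma^2}{\alpha_1^2M},\qquad
 z=\frac{\gamma\theta}{\alpha_1H},\qquad h_g(\theta)=-R+Hf_g(z).
\]
For $0.8\le\norm g\le1.2$, these barriers obey Assumptions~\ref{as:slope} and
\ref{as:curv} when $\kappa\ge\kappa_1=\max\{3,\alpha_2/\alpha_1\}$.

If $H>\eps$, then $M\eps/\gamma^2$ is bounded by an absolute constant, and the
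result follows from Theorem~\ref{thm:converse}(ii) with $\delta=1/4$. The
same is true if $n$ is bounded by an absolute constant. We therefore assume
that $H\le\eps$ and that $n$ is large.

\textbf{What safety requires.} Define $T\le4\eps/(cR)$ by
$R(1-\ee^{-cT})=2\eps$. Let $\tau$ be the smaller of $T$ and the first time
at which $H\rho\ge3\eps$. Suppose that $s(\tau)\le1/4$. Then
$Hf_g\le H(\frac32-\rho)$ at time $\tau$. This is less than $-\eps$ if
$H\rho\ge3\eps$, and it is less than $\eps$ in every case, so
\eqref{eq:envelope} fails at $\tau$.

Draw $g$ from $\mathcal N(0,I/n)$, and let $\Prob$ be the joint law of $g$ and
the experiment. For large $n$, the preceding paragraph and the concentration
of $\norm g$ give
\begin{equation}\label{eq:needle}
 \Prob\{s(\tau)>\tfrac14\}\ge\tfrac12 .
\end{equation}

\textbf{Comparison with a linear experiment.} Let $\Prob'$ be the joint law
when the term $\rho\varphi(s)$ is deleted from $f_g$. Under $\Prob'$ the
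observation is linear in $g$, with regressor $2Hx$. By \eqref{eq:post}, the
posterior mean $\hat g_t$ is a continuous martingale with
$\E'\norm{\hat g_T}^2\le4H^2T/(n^2\sigma^2)$. We regard $\hat g_t$ as the
same function of the observations under both laws. Let $\tau'$ be the smaller
of $\tau$ and the first time at which $\norm{\hat g_t}=1/8$. Doob's inequality
gives
\[
 \Prob'\{\tau'<\tau\}\le\frac{256H^2T}{n^2\sigma^2}.
\]

Up to and including time $\tau'$, the variable $s(t)$ is conditionally normal
under $\Prob'$, with mean at most $1/8$ and variance at most $1/n$. Hence
\[
 \Prob'\{s(t)>\tfrac14\mid\mathcal F_t\}\le\ee^{-n/128},\qquad
 \E'[\varphi(s(t))^2\mid\mathcal F_t]\le C\ee^{-n/256}.
\]
Before $\tau'$, the two drifts differ by $H\rho\varphi(s)\le3\eps\varphi(s)$.
Apply \eqref{eq:girsanov} for each $g$. The divergence of $\Prob'$ from
$\Prob$, on the $\sigma$-field generated by $g$ and $\mathcal F_{\tau'}$, is
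then at most $C\eps^2T\ee^{-n/256}/\sigma^2$.

The event $\{\tau'<\tau\}\cup\{s(\tau')>1/4\}$ belongs to this
$\sigma$-field. By \eqref{eq:needle}, it has probability at least $1/2$ under
$\Prob$. Pinsker's inequality gives
\[
 \frac12\le\frac{256H^2T}{n^2\sigma^2}+\ee^{-n/128}
 +\Big(\frac{C\eps^2T}{\sigma^2}\,\ee^{-n/256}\Big)^{1/2}.
\]
For large $n$, this forces
\[
 T\ge\frac{\sigma^2}{C\eps^2}\min\Big\{\frac{n^2\eps^2}{H^2},\
 \ee^{n/256}\Big\}.
\]
Combining this with $T\le4\eps/(cR)$ and the value of $H$ proves the theorem.
\end{proof}

\end{document}
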